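# Excessive gap technique beyond the rate 1/k: deterministic schemes with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

For matrix games, Nesterov's excessive gap technique reduces the duality gap at the rate $O(1/k)$, where $k$ counts matrix-vector products. We construct a deterministic scheme with the same order of memory and of arithmetic cost per product, and with the rate $\tilde O(k^{-9/8})$. If $r$ vectors may be stored, the rate is $\tilde O(1/(k\gamma_k))$, where $\gamma_k=\min\{k^{1/2},\max\{k^{1/8},r^{1/2}\}\}$. For a maximum of affine functions plus a squared Euclidean norm, these rates are squared, so that $O(k^{-2})$ improves to $\tilde O(k^{-9/4})$ in linear memory. The results hold in exact arithmetic and assume no relation between dimension and accuracy.

**Keywords:** Convex optimization, non-smooth optimization, matrix games, complexity theory, limited-memory methods.

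## 1 Introduction

**Motivation.** The main theorem of Nesterov [1, Theorem 3] bounds the duality gap of a bilinear minimax problem after $k$ iterations by
$$\frac{4\|A\|_{1,2}}{k+1}\sqrt{\frac{D_1D_2}{\sigma_1\sigma_2}},$$
where $D_i$ and $\sigma_i$ are the ranges and the convexity parameters of the prox-functions. Under strong convexity the rate becomes $O(k^{-2})$ [1, Theorem 5]. In Euclidean geometry neither order can be improved [4], so a better order must come from the geometry of the feasible sets.

We consider the two basic models involving the simplex. The first is the matrix game [2], with primal and dual objectives
$$f(x)=\langle c,x\rangle+\max_j(Ax-b)_j,\qquad \phi(u)=-\langle b,u\rangle+\min_i(A^Tu+c)_i, \tag{1.1}$$
where $x\in\Delta_n$, $u\in\Delta_m$ and $|A_{ji}|\le L$. The second is the example treated in [1, Section 7]:
$$f(x)=\tfrac12\|x\|_2^2+\max_j(Ax-b)_j,\qquad \phi(u)=-\langle b,u\rangle-\tfrac12\|A^Tu\|_2^2, \tag{1.2}$$
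where $x\in\mathbb R^n$, $u\in\Delta_m$, and the rows of $A$ have Euclidean norm at most $L$. The bound $L>0$ is known.

Put $N=m+n+2$, and call an evaluation of $(Ax,A^Tu)$ a *product*. The schemes of [1] store $O(N)$ numbers, spend $\tilde O(N)$ additional operations per product, and reach the gaps $\tilde O(L/k)$ and $\tilde O(L^2/k^2)$ respectively.

**Earlier work.** Write $\nu=L/\epsilon$, where $\epsilon$ is the required gap in (1.1). The methods of [1, 2, 3] need $\tilde O(\nu)$ products. Karmarkar, O'Carroll and Sidford reduced this number to $\tilde O(\nu^{8/9})$ [5], and then to $\tilde O(\nu^{2/3})$ [6], which is optimal up to logarithms [8]. Their methods store dense models of $A$ whose rank grows polynomially in $\nu$, and they solve constrained subproblems whose cost is not counted. Improving the running time or the memory is posed as an open question in [6].

Better running times are known for randomized methods. Variance reduction solves (1.1) in $\tilde O(\tau+\sqrt{\tau N}\,\nu)$ operations, where $\tau=\mathrm{nnz}(A)+N$ [9]. For games on a Euclidean ball and a simplex, a randomized bound $\tilde O(\tau\nu^{2/3}+\nu^2)$ is proved in [7]. For a problem related to the dual of (1.2), quadratic minimization on the $\ell_1$-ball, the oracle rate $O(k^{-3})$ is obtained in [10].

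**Results.** Fix $1\le r\le N$ and define
$$\gamma_k=\min\{k^{1/2},\max\{k^{1/8},r^{1/2}\}\}.$$
Our schemes are deterministic, store $O(rN)$ numbers, and spend on average $O(rN)$ additional operations per product. After $k$ products the gap is $\tilde O(L/(k\gamma_k))$ for (1.1) and $\tilde O(L^2/(k\gamma_k)^2)$ for (1.2); see Theorems 4 and 5. Omitting $L$ and logarithms, the rates compare as follows.

| Scheme | Memory | Model (1.1) | Model (1.2) |
|---|---|---|---|
| [1] | $N$ | $k^{-1}$ | $k^{-2}$ |
| this paper, $r=1$ | $N$ | $k^{-9/8}$ | $k^{-9/4}$ |
| this paper, $k^{1/4}\le r\le k$ | $rN$ | $r^{-1/2}k^{-1}$ | $r^{-1}k^{-2}$ |

Consequently (1.1) can be solved deterministically in
$$\tilde O\big(\tau\nu^{2/3}+\min\{\tau\nu^{8/9},\ \sqrt{\tau N}\,\nu\}\big) \tag{1.3}$$
operations. To our knowledge, this is the first deterministic bound that improves $\tilde O(\tau\nu)$ by a power of $\nu$ for all dimensions and all sparsity patterns. It is at most the randomized bound of [9] when $\tau/N\le\nu^{2/3}$, and smaller when $\tau/N\ll\nu^{2/9}$.

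For $r\ge k$ the number of products for games is that of [6]; the new part is the control of memory and arithmetic. We do not know whether the rates for smaller $r$ are optimal. Our constants are large, and the case $r=1$ relies on the behavior of conjugate gradients in exact arithmetic.

Several ingredients come from earlier work:

- The Frobenius bound in the local entropy metric is from [5]. So are the balance of exponents that gives $8/9$ and the idea of learning the matrix from failed steps; see also [13].
- Following a linearized step by an extragradient step goes back to [11]. Reductions to linear systems for a Euclidean ball and a simplex appear in [7, 12].
- Lazily updated weights originate in [14]. Our way of paying for their updates was suggested by pathwise maximal inequalities [15].
- The estimate for conjugate gradients with outlying eigenvalues is classical [16].

Section 2 gives a common model for both problems, and Section 3 introduces our form of the excessive gap condition. Section 4 shows how to maintain it by solving linear systems, and Section 5 shows that most steps are long. Section 6 describes two linear solvers. The rates are derived in Sections 7 and 8.

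**Notation.** $\Delta_n$ is the standard simplex and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|_p$ for the $\ell_p$-norm and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O(\cdot)$ are absolute. The symbol $\tilde O(\cdot)$ also hides a fixed power of the logarithms of $N$ and of $k$ (or of the inverse relative accuracy). Arithmetic operations, comparisons, $\exp$, $\ln$ and square roots have unit cost.

## 2 Model of the problem

Consider a space with at most $N$ coordinates, divided into a set $\mathcal P$ of nonnegative coordinates and a set $\mathcal F$ of free ones. Put
$$\|y\|=\|y_{\mathcal P}\|_1+\|y_{\mathcal F}\|_2,\qquad \|g\|_*=\max\{\|g_{\mathcal P}\|_\infty,\|g_{\mathcal F}\|_2\},$$
$$\mathcal Q=\{y:\ y_{\mathcal P}\ge0\},\qquad \mathcal B=\{y\in\mathcal Q:\ \|y\|\le8\}.$$
The problem is described by the function
$$\Gamma(y,v)=\langle Sy,v\rangle+\langle g_0,v-y\rangle+\tfrac12\langle My,y\rangle-\tfrac12\langle Mv,v\rangle. \tag{2.1}$$

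**Assumption 1**

1. *$S$ is skew-symmetric, with $|S_{ij}|\le1$ for $i,j\in\mathcal P$, with $\sum_{j\in\mathcal F}S_{ij}^2\le1$ for $i\in\mathcal P$, and with $S_{ij}=0$ for $i,j\in\mathcal F$.*
2. *$\|g_0\|_*\le1$. The matrix $M$ is diagonal, vanishes on $\mathcal P$, and has entries in $[0,\kappa]$, where $\kappa\le\frac14$.*
3. *Some $y^*\in\mathcal B$ satisfies $\Gamma(y,y^*)\ge0$ for all $y\in\mathcal Q$.*

A point $\bar y\in\mathcal Q$ is an *$\epsilon$-solution* if $\Gamma(\bar y,v)\le\epsilon$ for all $v\in\mathcal B$. In both applications, multiplying by $S$ takes one product and $O(N)$ operations, so we count it as a product.

Assumption 1 gives $\|Sy\|_*\le\|y\|$. Define $G(y)=Sy+g_0-My$. Then
$$\langle G(y),v-y\rangle=\Gamma(y,v)+\tfrac12\langle M(v-y),v-y\rangle\ge\Gamma(y,v). \tag{2.2}$$
Let $y^+$ be $y$ with its negative coordinates in $\mathcal P$ replaced by zero. The function $\Gamma(\cdot,v)$ is affine in these coordinates, with gradient $-(Sv+g_0)_{\mathcal P}$. Hence
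$$|\Gamma(y,v)-\Gamma(y^+,v)|\le9\|y-y^+\|,\qquad v\in\mathcal B. \tag{2.3}$$

For $\bar u\ge0$, let $\hat u=\bar u/\langle\mathbf 1,\bar u\rangle$, taking any point of the simplex if $\bar u=0$. Note that $\|\hat u-\bar u\|_1=|1-\langle\mathbf 1,\bar u\rangle|$.

**Lemma 1** *The game (1.1) has a representation (2.1), satisfying Assumption 1 with $M=0$, in which every $\epsilon$-solution yields a feasible pair with $f(\hat x)-\phi(\hat u)\le2L\epsilon$.*

**Proof:**
Scale so that $L=1$, and shift $b$ and $c$ so that their smallest entries are zero. The shifts do not affect the gap. An index with $b_j>2$ or $c_i>2$ never attains the extremum in (1.1), so we delete it. Now $b$ and $c$ have entries in $[0,2]$. Put
$$\ell(x,u)=\langle c,x\rangle+\langle Ax-b,u\rangle,$$
$$\mathcal L(x,\alpha;u,\beta)=\ell(x,u)+\alpha(1-\langle\mathbf 1,u\rangle)+\beta(1-\langle\mathbf 1,x\rangle),$$
with $x,u$ nonnegative and $\alpha,\beta$ free. For $\bar y=(\bar x,\bar u,\bar\alpha,\bar\beta)$ and $v=(x,u,\alpha,\beta)$, let
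$$\Gamma(\bar y,v)=\tfrac12\big[\mathcal L(\bar x,\bar\alpha;u,\beta)-\mathcal L(x,\alpha;\bar u,\bar\beta)\big].$$
This function has the form (2.1) and satisfies items 1 and 2. An equilibrium $(x^*,u^*)$, together with $\alpha^*=\max_j(Ax^*-b)_j$ and $\beta^*=\min_i(A^Tu^*+c)_i$, is a saddle point of $\mathcal L$. Since $|\alpha^*|,|\beta^*|\le1$, item 3 holds.

Let $x,u$ lie in the simplices and let $|\alpha|=|\beta|=3$. Then $v\in\mathcal B$. The functions $\ell(\cdot,u)$ and $\ell(x,\cdot)$ are $3$-Lipschitz in the $\ell_1$-norm. So for suitable signs of $\alpha,\beta$ we have $\ell(\hat x,u)-\ell(x,\hat u)\le2\Gamma(\bar y,v)\le2\epsilon$. Maximizing over $x,u$ gives the claim. □

## 3 Excessive gap condition

Fix $\theta=\frac1{12}$. A *state* is a triple of vectors $(q,z,w)$ such that
$$\begin{aligned}&z_i,w_i>0,\qquad N^2z_iw_i=e^{q_i},\qquad |\ln(z_i/w_i)|\le\theta &&(i\in\mathcal P),\\ &z_i=q_i,\qquad w_i=1&&(i\in\mathcal F).\end{aligned} \tag{3.1}$$
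Here $q$ accumulates values of $G$, $z$ is the current point, and $w$ defines the current metric. The *potential* of a state is
$$\Phi=\sum_{i\in\mathcal P}(z_i+w_i)+\tfrac12\|z_{\mathcal F}\|_2^2 .$$
Our scheme generates states, points $y_t$, steps $\lambda_t>0$ and numbers $E_t\ge0$ such that
$$\boxed{\ \sum_{j<t}\lambda_j\Gamma(y_j,v)+E_t+\Phi_t-\langle q_t,v\rangle\le3\qquad\text{for all }v\in\mathcal Q.\ } \tag{3.2}$$

To compare this with [1], consider the prox-function
$$d(v)=3+2\sum_{i\in\mathcal P}v_i(\ln(Nv_i)-1)+\tfrac12\|v_{\mathcal F}\|_2^2.$$
Since $z_i+w_i\ge\frac2Ne^{q_i/2}$, condition (3.2) implies that the weighted average $Y$ of the points $y_j$ satisfies
$$\max_{v\in\mathcal Q}\{\Gamma(Y,v)-d(v)/T\}\le-E_t/T,\qquad T=\sum_{j<t}\lambda_j.$$
Thus the smoothed gap is nonpositive, as in Nesterov's condition. We also keep track of the excess $E_t$, which will control the cost of the scheme.

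**Lemma 2** *Put $D=16\ln N+400$. If (3.2) holds, then*
$$\sum_{j<t}\lambda_j\Gamma(y_j,v)+E_t+\tfrac12\Phi_t\le D,\qquad v\in\mathcal B. \tag{3.3}$$

**Proof:**
For $i\in\mathcal P$ we have $q_i\le2\ln(N\Phi)\le2\ln N+2\sqrt\Phi$. Also $\|q_{\mathcal F}\|_2\le\sqrt{2\Phi}$. Hence
$$\langle q,v\rangle\le16\ln N+28\sqrt\Phi\le16\ln N+392+\tfrac12\Phi.\qquad\Box$$

## 4 Newton step

Fix the number of iterations $K$ and a maximal step $\eta\ge1$, which is a power of two with $\eta\kappa\le\frac14$. Put
$$\rho=\frac1{100K\eta},\qquad q_{\min}=-1-4\ln\frac1\rho,\qquad \Lambda=\ln(NK\eta).$$
For a given state, define
$$W=\mathrm{diag}(w),\qquad B=W^{1/2}SW^{1/2},\qquad Z_\lambda=I+\lambda M-\lambda B.$$
The matrix $B$ is skew-symmetric, so $\|Z_\lambda h\|_2\ge\|h\|_2$ for all $h$. Assumption 1 and the Cauchy–Schwarz inequality give
$$\|B\|_F\le\Phi+1,\qquad \|W^{1/2}h\|\le\sqrt{\Phi+1}\,\|h\|_2,\qquad \|W^{1/2}g\|_2\le\sqrt{\Phi+1}\,\|g\|_*. \tag{4.1}$$

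A *trial* with step $\lambda$ solves the linear equation $y=z+\lambda WG(y)$ approximately. Namely, it finds any $h$ with
$$\|\lambda W^{1/2}G(z)-Z_\lambda h\|_2\le\rho, \tag{4.2}$$
and sets
$$y=z+W^{1/2}h,\qquad g=\lambda G(y),\qquad a_i=\begin{cases}\max\{g_i,\ q_{\min}-q_i\},&i\in\mathcal P,\\ g_i,&i\in\mathcal F.\end{cases}$$
The trial is *accepted* if $\|a_{\mathcal P}\|_\infty\le\theta$. In that case the new state $(\tilde q,\tilde z,\tilde w)$ is formed as follows.

- Set $\tilde q=q+a$. For $i\in\mathcal F$, set $\tilde z_i=\tilde q_i$ and $\tilde w_i=1$.
- For $i\in\mathcal P$, compute $z_i'=z_ie^{a_i}$. Let $\mathcal I=\{i\in\mathcal P:\ |\ln(z'_i/w_i)|>\theta\}$.
- For $i\in\mathcal P\setminus\mathcal I$, set $\tilde z_i=z_i'$ and $\tilde w_i=w_i$.
- For $i\in\mathcal I$, set $\tilde z_i=\tilde w_i=\sqrt{z_i'w_i}$.

The last rule preserves the product of the two numbers and decreases their sum. So (3.1) is preserved, and every change of the metric lowers the potential. Denote
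$$\delta=\|W^{1/2}g\|_2,\qquad \mu=\sum_{i\in\mathcal I}\max\{z_i',w_i\}.$$

**Theorem 1** *Suppose that $q_{\mathcal P}\ge q_{\min}$ and the trial is accepted. Then $\tilde q_{\mathcal P}\ge q_{\min}$, and for all $v\in\mathcal Q$,*
$$\lambda\Gamma(y,v)+\frac{\delta^2}4+\frac\mu{625}+\tilde\Phi-\langle\tilde q,v\rangle\le\Phi-\langle q,v\rangle+4\rho^2. \tag{4.3}$$
*Moreover,*
$$\|h\|_2\le\delta+\rho,\qquad\|y-y^+\|\le\rho(\sqrt\Phi+\delta),\qquad \|\tilde z-z\|\le(2\sqrt\Phi+1)\delta+\mu. \tag{4.4}$$

**Proof:**
The bound on $\tilde q$ follows from the definition of $a$. Let $s$ be the residual in (4.2). Since $G$ is affine and $W^{1/2}MW^{1/2}=M$, we have $W^{1/2}g=h+s$. This gives the first bound in (4.4), and also
$$y=z+Wg-W^{1/2}s. \tag{4.5}$$

Let $\mathcal J=\{i\in\mathcal P:\ a_i>g_i\}$. For $i\in\mathcal J$ we have $z_i'w_i=N^{-2}e^{q_{\min}}$ and $|\ln(z_i'/w_i)|\le2\theta$. Therefore
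$$\max\{z_i',w_i\}\le\rho^2/N,\qquad i\in\mathcal J. \tag{4.6}$$
Every $i\in\mathcal P$ has $g_i\le\theta$ and $z_i\le e^\theta w_i$. Since $\frac12e^{2\theta}<0.6$, Taylor's formula gives
$$z_ie^{g_i}-z_i\le z_ig_i+0.6\,w_ig_i^2.$$
By (4.6), replacing $z_ie^{g_i}$ with $z_i'$ adds at most $\rho^2$ to the sum over $\mathcal P$. A free coordinate changes the potential by $z_ig_i+\frac12g_i^2$. Taking geometric means lowers the potential by
$$\sum_{i\in\mathcal I}\big(\sqrt{z_i'}-\sqrt{w_i}\big)^2\ge(1-e^{-\theta/2})^2\mu\ge\frac\mu{625}.$$
Thus
$$\tilde\Phi-\Phi\le\langle g,z\rangle+0.6\,\delta^2+\rho^2-\mu/625.$$
By (4.5),
$$\langle g,z\rangle\le\langle g,y\rangle-\delta^2+\rho\delta\le\langle g,y\rangle-0.9\,\delta^2+2.5\rho^2.$$
For $v\in\mathcal Q$ we have $\langle\tilde q-q,v\rangle\ge\langle g,v\rangle$. Combining these inequalities with (2.2) proves (4.3).

For $i\in\mathcal P\setminus\mathcal J$ we have $z_i+w_ig_i\ge z_i(1-\theta e^\theta)\ge0$. By (4.6), $\sum_{\mathcal J}w_i|g_i|\le\rho\delta$. Also $\sum_{\mathcal P}\sqrt{w_i}\,|s_i|\le\rho\sqrt\Phi$. Now (4.5) gives the second bound in (4.4).

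Finally, $|a_i|\le|g_i|$ because $q_{\min}-q_i\le0$. Hence
$$\sum_{\mathcal P}|z_i'-z_i|\le e^{2\theta}\sum_{\mathcal P}w_i|g_i|\le2\sqrt\Phi\,\delta.$$
The geometric means move $z'$ by at most $\mu$, and the free part moves by at most $\delta$. □

The scheme is as follows.

> **Scheme (4.7)**
>
> 1. **Initialization:** Set $q_0=0$, and $z_{0,i}=w_{0,i}=1/N$ for $i\in\mathcal P$.
> 2. **Iterations ($0\le t<K$):** Make trials with steps $\eta,\eta/2,\eta/4,\dots$ until one is accepted. Denote its data by $\lambda_t,y_t,\delta_t,\mu_t$, and update the state.
> 3. **Output:** $\bar y=Y^+$, where $Y=\frac1T\sum_t\lambda_ty_t$ and $T=\sum_t\lambda_t$.

Since $\Phi_0\le2$ and $4K\rho^2\le1$, summing (4.3) shows that (3.2) holds with
$$E_t=\sum_{j<t}\Big(\frac{\delta_j^2}4+\frac{\mu_j}{625}\Big).$$

**Lemma 3** *Throughout Scheme (4.7),*
$$\Phi_t\le4D,\qquad\sum_t\delta_t^2\le8D,\qquad\sum_t\mu_t\le1250D,\qquad 9\sum_t\lambda_t\|y_t-y_t^+\|\le D. \tag{4.8}$$
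*All trial steps belong to a fixed list of $O(\Lambda)$ powers of two. The right-hand sides $\lambda W^{1/2}G(z)$ have Euclidean norm $O(\eta D^{3/2})$.*

**Proof:**
Consider any completed initial part of the run, and let $X$ be the largest value of $E_t+\frac12\Phi_t$ in it. Then $\Phi_t\le2X$ and $\delta_t^2\le4X$. By (4.4),
$$9\sum_t\lambda_t\|y_t-y_t^+\|\le9K\eta\rho(\sqrt2+2)\sqrt X\le\tfrac13\sqrt X.$$
Apply (3.3) with $v=y^*$. Since $\Gamma(y_t^+,y^*)\ge0$, inequality (2.3) gives $X\le D+\frac13\sqrt X$. Hence $X\le2D$, and (4.8) follows.

Consequently $\|z\|$ and $\|G(z)\|_*$ are $O(D)$, and (4.1) bounds the right-hand side by $O(\lambda D^{3/2})$. For $\lambda\le1$ we get $\|h\|_2=O(D^{3/2})$ and $\|y\|=O(D^2)$, so $|a_i|\le|g_i|=O(\lambda D^2)$. Every step below a sufficiently small constant times $D^{-2}$ is therefore accepted. In particular, the next iteration terminates. □

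## 5 Size of the steps

A trial is rejected only when some coordinate of $q$ moves quickly. The velocity of that coordinate changes slowly, and its range is only $O(\Lambda)$. This limits the number of rejections.

**Lemma 4** *The number of iterations with $\lambda_t<\eta$ is $O(\eta\Lambda^2\sqrt K)$.*

**Proof:**
For a fixed state, let $h(\lambda)=\lambda Z_\lambda^{-1}W^{1/2}G(z)$. Since $2Z_\lambda=Z_{2\lambda}+I$, we have $h(2\lambda)=(I+Z_{2\lambda}^{-1})h(\lambda)$. Hence $\|h(2\lambda)\|_2\le2\|h(\lambda)\|_2$. Any $h$ satisfying (4.2) lies within $\rho$ of $h(\lambda)$.

If $\lambda_t<\eta$, let $y_t'$ be the point of the rejected trial with step $2\lambda_t$. By (4.4), its vector $h$ has norm at most $2\delta_t+5\rho$. Put
$$\omega_t=\|z_{t+1}-z_t\|+\sqrt{\Phi_t+1}\,(2\delta_t+5\rho).$$
The second term bounds both $\|y_t-z_t\|$ and $\|y_t'-z_t\|$. From (4.4), (4.8) and the Cauchy–Schwarz inequality,
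$$\Omega:=\sum_t\omega_t=O(D\sqrt K).$$

Fix a step $\lambda<\eta$ and put $\chi=\theta/(8\lambda)$. Group the iterations by the value of $\lfloor(\omega_0+\dots+\omega_{t-1})/\chi\rfloor$. This gives at most $1+\Omega/\chi$ intervals. We show that each contains $O(\Lambda)$ iterations with $\lambda_t=\lambda$.

Take an interval starting at $t_0$ and discard its last iteration. For every remaining $t$ we have $\omega_{t_0}+\dots+\omega_t<\chi$. Thus $y_t$, and $y_t'$ when it exists, lie within $\chi$ of $z_{t_0}$. For $i\in\mathcal P$, the values of $G_i$ at any two such points differ by at most $2\chi$.

Let $t_*$ be the last remaining iteration with step $\lambda$, if there is one. Its trial with step $2\lambda$ was rejected, and $\theta/(2\lambda)=4\chi$. So some $i\in\mathcal P$ falls under one of the following two cases.

- $G_i(y'_{t_*})>4\chi$. Then $G_i(y_t)>2\chi$ for $t_0\le t\le t_*$. Each of these iterations increases $q_i$, by more than $2\chi\lambda=\theta/4$ whenever $\lambda_t=\lambda$.
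- $G_i(y'_{t_*})<-4\chi$ and $q_{t_*,i}>q_{\min}+\theta$. Then $G_i(y_t)<-2\chi$ for $t_0\le t\le t_*$, so $q_i$ is nonincreasing. It is still above $q_{\min}$ at time $t_*$, so no truncation occurred for $t_0\le t<t_*$. Each such iteration with $\lambda_t=\lambda$ decreases $q_i$ by more than $\theta/4$.

At all times $q_{\min}\le q_i\le2\ln(4ND)$, a range of length $O(\Lambda)$. This proves the claim in both cases.

Now sum over the $O(\Lambda)$ possible steps $\lambda<\eta$, whose sum is at most $\eta$. The total is $O(\Lambda(\Lambda+\eta\Omega))=O(\eta\Lambda^2\sqrt K)$. □

**Theorem 2** *There is an absolute constant $C_1$ such that, if $K\ge C_1\eta^2\Lambda^4$, Scheme (4.7) returns a $\frac{4D}{K\eta}$-solution.*

**Proof:**
By Lemma 4, at least half of the steps equal $\eta$, so $T\ge K\eta/2$. For $v\in\mathcal B$, convexity of $\Gamma(\cdot,v)$ and (3.3) give $\Gamma(Y,v)\le D/T$. The function $y\mapsto\|y-y^+\|$ is convex, so (4.8) gives $9\|Y-Y^+\|\le D/T$. Now apply (2.3). □

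## 6 Two linear solvers

Apart from finding $h$ in (4.2), a trial takes $O(1)$ products and $O(N)$ operations. By Lemma 3, the logarithm of the ratio between the initial residual and $\rho$ is at most $O(\Lambda)$.

**Conjugate gradients.** Apply conjugate gradients to the normal equations of $Z_\lambda h=s_0$, starting from zero. Each iteration takes $O(1)$ products and $O(N)$ operations, and $O(1)$ vectors are stored. We use the following standard property [17, Section 11.3]. For every polynomial $\pi$ of degree at most $j$ with $\pi(0)=1$,
$$\|s_0-Z_\lambda h_j\|_2\le\max_i|\pi(\sigma_i^2)|\cdot\|s_0\|_2, \tag{6.1}$$
where $\sigma_1\ge\sigma_2\ge\dots\ge1$ are the singular values of $Z_\lambda$.

**Lemma 5** *With this solver, Scheme (4.7) uses $O(K\eta^{2/3}\Lambda^3)$ products, $O(N)$ additional operations per product, and $O(N)$ memory.*

**Proof:**
Put $p=\lceil\eta^{2/3}\rceil$. By Weyl's inequality and (4.1), every $\sigma_i$ with $i>p$ is at most
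$$\bar\sigma=\tfrac54+\eta\|B\|_F/\sqrt p=O(\eta^{2/3}\Lambda).$$
The polynomial $\prod_{i\le p}(1-x/\sigma_i^2)$ vanishes at the first $p$ squared singular values and takes values in $[0,1]$ at the others. If the dimension is below $p$, we use all singular values.

Multiply it by the Chebyshev polynomial of degree $j$ for $[1,\bar\sigma^2]$, normalized to equal $1$ at zero. On that interval this factor is bounded in modulus by $2e^{-j/\bar\sigma}$. By (6.1), $p+O(\bar\sigma\Lambda)$ iterations suffice for (4.2). There are $O(K\Lambda)$ trials in total. □

**Low-rank model.** The second solver keeps a skew-symmetric approximation $H$ of $B$. Initially $H=0$, and it is carried over from one trial to the next. A trial starts with $h=0$ and $s=\lambda W^{1/2}G(z)$, and repeats the following while $\|s\|_2>\rho$.

> a) Compute $\xi=(I-\lambda H)^{-1}s$ and $\zeta=(B-H)\xi$.
>
> b) If $\lambda\|\zeta\|_2\le\frac14\|s\|_2$, set $h:=h+\xi$ and $s:=\lambda\zeta-\lambda M\xi$.
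>
> c) Otherwise make the *correction* $H:=H+(\zeta\xi^T-\xi\zeta^T)/\|\xi\|_2^2$.

After each update of the state, the rows and columns of $H$ indexed by $\mathcal I$ are set to zero.

**Lemma 6** *With this solver, Scheme (4.7) makes $p=O(\eta^2\Lambda^2)$ corrections and uses $O(K\Lambda^2+p)$ products. If $\eta^2\Lambda^3=O(r)$ and $r\le N$, it needs $O(rN)$ memory and on average $O(rN)$ additional operations per product.*

**Proof:**
Since $s-Z_\lambda\xi=\lambda\zeta-\lambda M\xi$, the vector $s$ is always the residual in (4.2). Since $H$ is skew-symmetric, $\|\xi\|_2\le\|s\|_2$. Together with $\lambda\kappa\le\frac14$, this shows that case b) at least halves the residual. So it occurs $O(\Lambda)$ times per trial.

In case c) we have $\|\zeta\|_2/\|\xi\|_2>1/(4\eta)$ and $\langle\zeta,\xi\rangle=0$. The squared Frobenius norm of the correction and its Frobenius inner product with $B-H$ both equal $2\|\zeta\|_2^2/\|\xi\|_2^2$. Hence $\|B-H\|_F^2$ decreases by at least $1/(8\eta^2)$.

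An update of the state changes $B-H$ only in the rows and columns indexed by $\mathcal I$, where it becomes equal to the new $B$. Row $i\in\mathcal I$ of the new $B$ has squared norm at most $\tilde w_i(\tilde\Phi+1)$. Thus $\|B-H\|_F^2$ increases by at most $2\mu_t(4D+1)$. Its initial value is at most $9$, and by (4.8) the total increase is $O(D^2)$. This proves the bounds on $p$ and on the number of products.

For the implementation, store $H=UV^T$. A correction appends two columns to each factor. Clearing row and column $i$ of $H$ amounts to clearing row $i$ of both factors. We use the identity
$$(I-\lambda H)^{-1}=I+\lambda UC_\lambda^{-1}V^T,\qquad C_\lambda=I-\lambda V^TU,$$
where $\det C_\lambda=\det(I-\lambda H)\ne0$. For each of the $O(\Lambda)$ possible steps we maintain a QR factorization $C_\lambda=Q_\lambda R_\lambda$. Then a) costs one product and $O(N+Np+p^2)$ operations.

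A correction borders $C_\lambda$ by two rows and two columns. Computing them costs $O(Np)$, and updating each factorization costs $O(p^2)$ [17, Section 6.5].

Clearing row $i$ adds $\lambda vu^T$ to $C_\lambda$, where $u^T$ and $v^T$ are the $i$th rows of $U$ and $V$. Let $l$ be the number of columns appended since this row was last cleared, or since the start. Both $u$ and $v$ vanish outside the last $l$ positions. Therefore $R_\lambda+\lambda(Q_\lambda^Tv)u^T$ can be formed in $O(pl)$ operations.

This matrix is upper triangular except for its trailing $l\times l$ block, which is triangular plus rank one. Triangular form is restored by $O(l)$ Givens rotations of the last $l$ rows [17, Section 6.5]. Each rotation costs $O(p)$, including its application to $Q_\lambda$. For fixed $i$, the numbers $l$ add up to at most $2p$ over the run. All clearings together therefore cost $O(\Lambda Np^2)$.

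Maintaining the factorizations thus costs $O(\Lambda p^2(N+p))$ in total, and the memory is $O(N+Np+\Lambda(p^2+1))$. Under the stated hypothesis $\Lambda(p+1)=O(r)$. Since every correction uses a product, both remaining claims follow. □

## 7 Convergence analysis

Define
$$k_r(\nu)=\nu^{2/3}+\min\{\nu^{8/9},\ \nu/\sqrt r\}.$$

**Theorem 3** *Let Assumption 1 hold, and let $0<\epsilon\le\frac1{32}$, $\kappa\le8\epsilon$ and $1\le r\le N$. An $\epsilon$-solution can be computed deterministically with $\tilde O(k_r(1/\epsilon))$ products, $O(rN)$ memory, and on average $O(rN)$ additional operations per product.*

**Proof:**
Put $\Lambda_0=\ln(N/\epsilon)$ and $\eta_0=(32\epsilon)^{-1/3}$. Any power of two $\eta\in[1,\eta_0]$ satisfies $\eta\kappa\le\frac14$. Choose
$$K=\Big\lceil C\Big(\eta^2\Lambda_0^4+\frac{\Lambda_0}{\eta\epsilon}\Big)\Big\rceil .$$
Then $\Lambda=O(\Lambda_0+\ln C)$. For a sufficiently large absolute constant $C$, Theorem 2 applies and gives an $\epsilon$-solution. There are two options.

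1. Take the largest power of two $\eta\le\eta_0$ and use conjugate gradients. Then $K=\tilde O(\epsilon^{-2/3})$, and Lemma 5 gives $\tilde O(\epsilon^{-8/9})$ products.
2. If $r\ge\Lambda_0^3$, take the largest power of two $\eta\le\min\{\eta_0,(r/\Lambda_0^3)^{1/2}\}$ and use the low-rank model. Lemma 6 gives $\tilde O(\epsilon^{-2/3}+1/(\epsilon\sqrt r))$ products.

Use the second option when $r\ge\Lambda_0^3\epsilon^{-2/9}$. Otherwise use the first, noting that in this case $\epsilon^{-8/9}=\tilde O(1/(\epsilon\sqrt r))$. □

To convert this bound into a rate, we use two inequalities that follow directly from the definitions:
$$k_r(k\gamma_k)\le2k,\qquad k_r(\nu/s)\le s^{-2/3}k_r(\nu)\quad(s\ge1). \tag{7.1}$$

**Theorem 4** *For every $1\le r\le N$ there is a deterministic method for the game (1.1) that uses $O(rN)$ memory and on average $O(rN)$ additional operations per product. It does not need $k$ in advance, and after $k$ products it holds a feasible pair with*
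$$f(\hat x_k)-\phi(\hat u_k)\le\tilde O\Big(\frac L{k\gamma_k}\Big).$$
*In particular, for $r=1$ the gap is $\tilde O(Lk^{-9/8})$.*

**Proof:**
Start with any pair supported on the indices retained in Lemma 1. Its gap is at most $6L$. Apply Lemma 1 and Theorem 3 with $\epsilon=2^{-5},2^{-6},\dots$, always keeping the latest output.

All runs down to accuracy $\epsilon$ together take $\tilde O(k_r(1/\epsilon))$ products. By (7.1), this is at most $k$ when $1/\epsilon\le k\gamma_k/s$, where $s$ is a sufficiently large constant times a fixed power of $\ln(Nk)$. If no run meets this condition, the initial pair already satisfies the bound. □

**Corollary 1** *Suppose that a product costs $O(\tau)$ operations, where $N\le\tau\le N^2$. For $\nu\ge1$, a pair with gap at most $L/\nu$ in (1.1) can be found deterministically within the operation bound (1.3).*

**Proof:**
Take $r=\lfloor\tau/N\rfloor$ in Theorem 3 and use Lemma 1. The total cost is $\tilde O(\tau k_r(\nu))$. □

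## 8 The strongly convex model

We solve (1.2) in stages. Each stage halves a bound on the distance to the minimizer $x^*$. By scaling we may assume $L=1$. Since $x^*=-A^Tu^*$ for some $u^*\in\Delta_m$, we have $\|x^*\|_2\le1$.

**Lemma 7** *Suppose that $\|x_0-x^*\|_2\le\sigma$, where $0<\sigma\le1$. One application of Theorem 3 with $\epsilon=\sigma/32$ gives $\bar x$ and $\hat u\in\Delta_m$ such that*
$$\|\bar x-x^*\|_2\le\sigma/2,\qquad f(\bar x)-\phi(\hat u)\le\sigma^2/8 .$$

**Proof:**
Substitute $x=x_0+\sigma\xi$. Up to an additive constant, the saddle function of (1.2) equals $\sigma\ell(\xi,u)$, where
$$\ell(\xi,u)=\langle x_0,\xi\rangle+\tfrac\sigma2\|\xi\|_2^2+\langle A\xi-b',u\rangle,$$
and $b'$ is $(b-Ax_0)/\sigma$ shifted so that its smallest entry is zero. The minimizer $\xi^*$ satisfies $\|\xi^*\|_2\le1$.

Rows with $b_j'>4$ are inactive on the ball $\|\xi\|_2\le2$. Delete them. Since $\xi^*$ is interior to this ball, neither the minimizer nor the optimal value $\ell^*$ changes.

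Let $\mathcal L(\xi,\alpha;u)=\ell(\xi,u)+\alpha(1-\langle\mathbf 1,u\rangle)$, with $u\ge0$ and $\xi,\alpha$ free, and put
$$\Gamma(\bar y,v)=\tfrac14\big[\mathcal L(\bar\xi,\bar\alpha;u)-\mathcal L(\xi,\alpha;\bar u)\big].$$
Since $\|x_0\|_2\le2$, items 1 and 2 of Assumption 1 hold with $\kappa=\sigma/4=8\epsilon$. The function $\mathcal L$ has a saddle point consisting of $\xi^*$, an optimal dual point, and $\alpha^*=\max_j(A\xi^*-b')_j\in[-1,1]$. This gives item 3.

Let $\bar y$ be an $\epsilon$-solution. If $u$ lies in the simplex, $\|\xi\|_2\le2$ and $|\alpha|=6$, then $v\in\mathcal B$ and $\|A\xi-b'\|_\infty\le6$. Choosing the sign of $\alpha$ as in Lemma 1, we obtain
$$\max_u\ell(\bar\xi,u)-\ell(\xi,\hat u)\le\sigma/8,\qquad\|\xi\|_2\le2, \tag{8.1}$$
where the maximum is over the simplex of retained rows.

Take $\xi=\xi^*$. Since $\ell(\xi^*,\hat u)\le\ell^*$, strong convexity gives $\frac\sigma2\|\bar\xi-\xi^*\|_2^2\le\sigma/8$. So $\|\bar\xi-\xi^*\|_2\le\frac12$. This is the first claim, for $\bar x=x_0+\sigma\bar\xi$. It also shows that the deleted rows are inactive at $\bar\xi$.

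By (8.1), on the ball of radius $2$ we have
$$\ell(\xi,\hat u)\ge\ell^*-\sigma/8\ge\ell(\xi^*,\hat u)-\sigma/8.$$
If the minimizer of the quadratic $\ell(\cdot,\hat u)$ were farther than $1$ from $\xi^*$, a unit step from $\xi^*$ towards it would stay in this ball and decrease the value by at least $\sigma/2$. This is impossible, so (8.1) applies at that minimizer. Multiplying by $\sigma$ proves the second claim. □

**Theorem 5** *For every $1\le r\le N$ there is a deterministic method for (1.2), with the memory and the cost per product of Theorem 4, which after $k$ products holds a feasible pair with*
$$f(\bar x_k)-\phi(\hat u_k)\le\tilde O\Big(\frac{L^2}{(k\gamma_k)^2}\Big).$$
*In particular, for $r=1$ the gap is $\tilde O(L^2k^{-9/4})$.*

**Proof:**
Let $L=1$. Start from $x=0$ and a vertex of $\Delta_m$ with the smallest $b_j$. This pair has gap at most $\frac12$. Apply Lemma 7 with $\sigma=1,\frac12,\frac14,\dots$, starting each stage from the previous output.

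The stages down to $\sigma$ take $\tilde O(k_r(1/\sigma))$ products and give the gap $\sigma^2/8$. The conclusion follows from (7.1), as in Theorem 4. □

As an example, consider the smallest ball containing points $a_1,\dots,a_m\in\mathbb R^n$. The function $\max_j\frac12\|x-a_j\|_2^2$ has the form (1.2). If the origin is placed at one of the points, then $L=\max_j\|a_j\|_2$ is at most twice the optimal radius. Theorem 5 with $r=1$ therefore finds a $(1+\epsilon)$-approximate ball deterministically in $\tilde O(mn\,\epsilon^{-4/9})$ operations, with $O(m+n)$ working memory. The bound obtained in [18] from the excessive gap technique is $\tilde O(mn\,\epsilon^{-1/2})$.
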